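\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\allowdisplaybreaks
\title{Online Critics That Reach a Smooth Optimal Value Function\\ at Near-Minimax Rates in Native Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that an online gradient critic, trained on trajectories of its own greedy policy, converges to the optimal value function of an undiscounted control-affine problem at a rate whose constants do not depend on the basis. The state dimension is $n\ge2$, the optimal value function has at least $n/2+3$ continuous derivatives, and its Hessian at the origin is known to a fixed tolerance. Episodes start at random states. After each episode, the gradient step is weighted by a sufficiently steep exponential of the realized cost and projected onto a ball of a reproducing kernel Hilbert space (RKHS). The radius of the ball is arbitrary, and the initial policy need not stabilize the region of interest. The mean-square error of the averaged critic after $K$ episodes is at most a constant times the sum of $1/K$ and the squared best approximation error in the constraint set. Suppose further that the RKHS is a Sobolev space of sufficiently high order $s$, that the ball contains the optimal value function, and that the optimal closed loop points into the domain. A preconditioned integral form of the law then attains the order $h^s$ in the fill distance $h$, and the $L^2$ error $(\log K/K)^{s/(n-1)}$. Up to the logarithm, no method that observes $K$ trajectories of bounded length does better in the worst case.
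\end{abstract}

\section{Introduction}

Adaptive dynamic programming seeks the solution $V^\star$ of a Hamilton--Jacobi--Bellman (HJB) equation by adjusting a critic along measured trajectories, while the controller follows the critic. The classical analyses \cite{VL,KWD} prove ultimate boundedness for a fixed basis. Their bounds involve an excitation constant, which deteriorates as the basis grows. They therefore do not say whether a richer basis gives a better controller, or how much data it needs.

Niu et al.\ \cite{Niu}, following the offline study \cite{Bouland}, made this question quantitative by placing the critic in a native space. They fix a stabilizing policy $\mu$ and assume that its value function $V_\mu$ lies in that space. With a dead zone, they bound the Bellman residual along the trajectory in terms of the fill distance of the centers. Their bound on the value error retains the reciprocal of the excitation constant. Their bound on the control error retains the native norm of $V^\star-V_\mu$, which is left as a hypothesis. That hypothesis is delicate, since each policy improvement costs a derivative \cite{EAH1}.

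Other recent results concern different algorithms. Kernel approximations defined by constrained optimization are studied in \cite{EAH2,Nakano,HV}. Stochastic optimization in an RKHS is shown in \cite{BKB} to converge at the rate $K^{-1/2}$ for discounted problems, with constants that diverge as the discount vanishes. Newton iterations for viscous equations, including a local Nash--Moser variant, are analyzed in \cite{Gomes}. We know of no earlier result in which a greedy online gradient critic reaches $V^\star$ from a distant initial guess at the best approximation rate of its basis.

This paper gives such a result. It assumes a smooth $V^\star$, approximate knowledge of $\nabla^2V^\star(0)$, and random resets. The law of \cite{Niu} is applied once per episode to the current greedy policy, with a projection and with the weight $e^{-\lambda J}$, where $J$ is the realized cost-to-go. Theorem \ref{th:cone} shows that, for large $\lambda$, this weight makes the nonlinear part of the Bellman error smaller than its linear part throughout a ball of any prescribed radius. Theorem \ref{th:main} deduces convergence with basis-independent constants. For Sobolev kernels on a domain invariant under the optimal closed loop, Theorems \ref{th:fast} and \ref{th:lower} determine the minimax rate in the number of trajectories up to a logarithm. The constants depend on the dimension and on the radius of the ball, and they may be very large.

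Several ingredients are borrowed. Theorem \ref{th:cone} is a form of the tangential cone condition of \cite{HNS}, and H\"older stability was used for local convergence of gradient iterations in \cite{dHQS}. Prescribed Carleman weights convexify viscous Hamilton--Jacobi problems in \cite{KNT}. Weighting by returns and learning outward from the goal appear in \cite{PS,Florensa}. The two error signals used below come from residual gradient methods \cite{Baird,VL} and from Monte Carlo and integral policy evaluation \cite{Tsitsiklis,Vrabie}. The new point is that the realized cost supplies a suitable weight for the first-order stationary equation, even when the critic that generated it is far from $V^\star$.

\section{Problem Statement}

Let $x\in\RR^n$ with $n\ge2$, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad r(x,u)=Q(x)+u^\T Ru,
\end{equation}
with cost $\int_0^\infty r\,\dd t$. Here $f$ and $g$ are smooth, $f(0)=0$, $Q\ge0$ is continuous, and $R\succ0$. A critic $v$ determines a greedy policy, a closed loop, and a Bellman residual,
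\begin{gather*}
\mu_v=-\tfrac12R^{-1}g^\T\nabla v,\qquad F_v=f+g\mu_v,\\
\delta_v=F_v^\T\nabla v+r(\cdot,\mu_v).
\end{gather*}
The HJB equation reads $\delta_{V^\star}=0$. Write $u^\star=\mu_{V^\star}$ and $F^\star=F_{V^\star}$. Let $\Omega$ be the closure of a bounded $C^2$ domain that contains the origin. Fix a cost budget $L>0$, and set
\[
D_\ell=\{x\in\Omega: V^\star(x)\le\ell\},\qquad D=D_L .
\]

\begin{assumption}\label{as:1}
For an integer $\nu\ge n/2+3$, a function $V^\star\in C^\nu(\RR^n)$ solves the HJB equation on $\Omega$. For some positive $q,c_1,c_2$,
\[
Q(x)\ge q|x|^2,\quad c_1|x|^2\le V^\star(x)\le c_2|x|^2\quad\text{on }\Omega.
\]
The field $F^\star$ points strictly into $\Omega$ on $D\cap\partial\Omega$.
\end{assumption}

The last condition is void when $L<\min_{\partial\Omega}V^\star$. The learner need not know $D$.

Let $J_v(x)$ be the cost of the trajectory of $F_v$ from $x$ if that trajectory stays in $\Omega$, and let $J_v(x)=\infty$ otherwise. Throughout, $e=v-V^\star$. Completing the square gives, on $\Omega$,
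\begin{equation}\label{eq:phi}
F_v^\T\nabla V^\star+r(\cdot,\mu_v)=\varphi_v\triangleq\tfrac14\nabla e^\T gR^{-1}g^\T\nabla e .
\end{equation}
A trajectory with finite $J_v$ has bounded speed and $\int|x|^2\dd t<\infty$, so it tends to the origin. Integrating \eqref{eq:phi} along it yields
\begin{equation}\label{eq:gap}
J_v(x)=V^\star(x)+\int_0^\infty\varphi_v(x(t))\,\dd t\ \ge\ V^\star(x).
\end{equation}
In particular, $\{J_v\le\ell\}\subset D_\ell$ for every critic. The same calculation shows that $V^\star$ is the optimal cost from $D$ among trajectories that converge to the origin within $\Omega$.

The goal is to learn $V^\star$ and $u^\star$ on $D$ from closed-loop episodes. The learner knows $g$ and $R$ and measures the state and the running cost.

\section{Notation and Preliminaries}

Assumption \ref{as:1} is in force from now on. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the centers, the number of episodes, or the current critic.

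\subsection{The Native Space and the Admissible Critics}

Let $\calB$ be a closed ball about the origin whose interior contains $\Omega$. Let $H$ be the native space of a kernel $\knl$ on $\RR^n$, and assume that $\|v\|_{C^\nu(2\calB)}\le C\|v\|_H$. This holds if $\knl$ is of class $C^{2\nu}$ \cite{Zhou}, or if $H$ is the Sobolev space $H^s(\RR^n)$ with $s>\nu+n/2$.

Given centers $\xi_1,\dots,\xi_N\in\Omega$, let $H_N$ be spanned by the sections $\knl_{\xi_i}$ and by $\partial_x^\alpha\knl_x|_{x=0}$ for $|\alpha|\le2$. The orthogonal projection $\Pi_N$ onto $H_N$ preserves values at the centers and derivatives up to order two at the origin.

Let $\calV(B,\eta)$ be the set of $v\in H$ with
\begin{gather*}
\|v\|_H\le B,\qquad v(0)=0,\qquad\nabla v(0)=0,\\
|\nabla^2v(0)-\nabla^2V^\star(0)|\le\eta .
\end{gather*}
For large $B$, this set may contain critics whose policies fail to stabilize most of $D$.

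\subsection{The Bellman Error on Sublevel Sets}

Two error signals are treated together. Each has an associated linear operator $\Lambda_v$ and a linearization $z$ at $V^\star$:
\begin{align*}
\text{(I)}\quad &y_v=\delta_v, &&\Lambda_v\phi=F_v^\T\nabla\phi, &&z=F^{\star\T}\nabla e,\\
\text{(II)}\quad &y_v=v-J_v, &&\Lambda_v\phi=\phi, &&z=e .
\end{align*}
Signal (I) is the one in \cite{Niu}, where $\Lambda_v$ is called $A$. Signal (II) is its integral form, since $v-J_v=-\int_0^\infty\delta_v\,\dd t$ along a convergent trajectory.

By \eqref{eq:phi}, $\delta_v=F_v^\T\nabla e+\varphi_v$, and direct substitution gives $F_v^\T\nabla e=F^{\star\T}\nabla e-2\varphi_v$. Thus, for either signal and wherever $J_v<\infty$,
\begin{equation}\label{eq:b}
\begin{gathered}
|y_v-\Lambda_ve|\le b_v,\qquad|\Lambda_ve-z|\le b_v,\\
b_v\triangleq2\varphi_v+J_v-V^\star .
\end{gathered}
\end{equation}
The remainder $b_v$ involves $\nabla e$, which $z$ does not control in a Lipschitz manner. Interpolation will compensate for this on each sublevel set.

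For $0<\ell\le L$, rescale the state and input by $\sqrt\ell$. This replaces $f$ by $f(\sqrt\ell\,\cdot)/\sqrt\ell$ and $g$ by $g(\sqrt\ell\,\cdot)$. It replaces each $\phi$ among $Q,V^\star,v,e,z,\varphi_v,J_v,b_v$ by $\phi^\ell=\ell^{-1}\phi(\sqrt\ell\,\cdot)$. The set $D_\ell$ becomes $G_\ell=D_\ell/\sqrt\ell$.

The following facts hold for the rescaled problem, uniformly in $\ell$. The set $G_\ell$ lies between two fixed balls about the origin. The field $F^\star$ is bounded in $C^{\nu-1}(G_\ell)$, and
\begin{equation}\label{eq:basic}
\begin{gathered}
F^{\star\T}\nabla V^\star\le-q|x|^2,\qquad|F^\star|\le C|x|,\\
c|x|\le|\nabla V^\star|\le C|x| .
\end{gathered}
\end{equation}
Optimal trajectories remain in $G_\ell$ and obey $|x(t)|\le Ce^{-ct}$. Since the Hessian of $V^\star$ is bounded and its gradient is bounded below on $\{V^\star\ge1/2\}$, the layer $\{1-\tau<V^\star\le1\}$ in $G_\ell$ has volume at most $C\tau$. In the original variables this gives, because $n\ge2$,
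\begin{equation}\label{eq:layer}
|D_\ell\setminus D_{\ell-\tau}|\le C\tau .
\end{equation}

\begin{lemma}\label{lem:interp}
There is $\kappa>1/2$ with the following property. Suppose that $e(0)=0$ and $\|e^\ell\|_{C^\nu(G_\ell)}\le M$, and put $\theta=\|z^\ell\|_{L^2(G_\ell)}$. Then
\[
\|e^\ell\|_{C^1(G_\ell)}\le C_M\theta^\kappa,\qquad\|e^\ell\|_{C^2(G_\ell)}\le C_M\theta^{1/4},
\]
where $C_M$ does not depend on $\ell$.
\end{lemma}

\begin{proof}
We work in the rescaled variables and omit $\ell$. First, each $x\in G$ is the vertex of a cone in $G$ of fixed aperture and height. Near the origin this holds because $G$ contains a fixed ball. Elsewhere, \eqref{eq:basic} shows that $V^\star$ decreases for a fixed distance along all directions within a fixed angle of $F^\star(x)$. By compactness and the inward condition, a cone of these directions also stays in the domain.

Let $\|\phi\|_{C^p(G)}\le C$, $0\le j<p$, and $m\in\{2,\infty\}$. Shrink the cone at $x$ by a factor $\varrho\le1$. Taylor's formula and the equivalence of norms on polynomials give
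\[
|\nabla^j\phi(x)|\le C\big(\varrho^{-j-n/m}\|\phi\|_{L^m(G)}+\varrho^{p-j}\big).
\]
Optimizing in $\varrho$ yields
\begin{equation}\label{eq:GN}
\|\phi\|_{C^j(G)}\le C\|\phi\|_{L^m(G)}^{(p-j)/(p+n/m)} .
\end{equation}

For signal (II), take $\phi=e$ and $p=\nu$. This gives $\kappa=(\nu-1)/(\nu+n/2)>1/2$.

For signal (I), take $\phi=z$ and $p=\nu-1$. Then $\|z\|_\infty\le C\theta^\alpha$ with $\alpha=(\nu-1)/(\nu-1+n/2)$. Also $|z(x)|\le C|x|$, and $e(x)=-\int_0^\infty z\,\dd t$ along the optimal trajectory from $x$. Hence, for every $\gamma\in(0,1)$,
\[
\|e\|_\infty\le\int_0^\infty\!\min\{\|z\|_\infty,Ce^{-ct}\}\,\dd t\le C_\gamma\theta^{\alpha(1-\gamma)} .
\]
Now \eqref{eq:GN} with $m=\infty$ gives the exponent $\kappa=\alpha(1-\gamma)(1-1/\nu)$. It exceeds $1/2$ for small $\gamma$, because
\[
2(\nu-1)^2-\nu(\nu-1+\tfrac n2)=\nu(\nu-3-\tfrac n2)+2>0 .
\]
For both signals, $\|e\|_{C^2}\le C\|e\|_\infty^{1-2/\nu}\le C\theta^{1/4}$, since $\nu\ge4$ and $\theta$ is bounded.
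\end{proof}

Call a level $\ell$ \emph{good} for $v$ if $D_\ell$ is forward invariant under $F_v$, if $F_v^\T\nabla V^\star\le-q|x|^2/2$ on $D_\ell$, and if
\begin{equation}\label{eq:good}
\int_{D_\ell}b_v^2\le\frac1{256}\int_{D_\ell}z^2,\qquad
\int_{D_\ell}z^2\le2\int_{\{J_v\le\ell\}}z^2 .
\end{equation}
This property is unchanged by the rescaling.

\begin{lemma}\label{lem:good}
In Lemma \ref{lem:interp}, suppose also that $\nabla e(0)=0$. There is $\theta_0(M)>0$, independent of $\ell$, such that $\theta\le\theta_0(M)$ implies that $\ell$ is good and that $\sup_{G_\ell}b_v^\ell\le C_M\theta$.
\end{lemma}

\begin{proof}
We again use the rescaled variables. By Lemma \ref{lem:interp}, and because $G$ contains a fixed ball,
\[
|\nabla e(x)|\le C\min\{\theta^\kappa,\theta^{1/4}|x|\}\quad\text{on }G.
\]
For small $\theta$, it follows from \eqref{eq:basic} that $F_v^\T\nabla V^\star\le-q|x|^2/2$, and $F_v$ still points into the domain. So $G$ is forward invariant, and its trajectories obey $|x(t)|\le Ce^{-ct}$. Since $2\kappa>1$, \eqref{eq:gap} gives
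\begin{align*}
\sup_Gb_v&\le C\theta^{2\kappa}+C\int_0^\infty\!\min\{\theta^{2\kappa},e^{-2ct}\}\,\dd t\\
&\le C\theta^{1+\gamma}
\end{align*}
for some $\gamma>0$. This proves the first inequality in \eqref{eq:good} for small $\theta$.

The points of $G$ with $J_v>1$ lie in the layer $\{1-C\theta^{1+\gamma}<V^\star\le1\}$, whose volume is at most $C\theta^{1+\gamma}$. Moreover, $z^2\le C\theta^{2\kappa}\le C\theta$. These points therefore contribute at most $C\theta^{2+\gamma}$ to $\int_Gz^2=\theta^2$, which proves the second inequality.
\end{proof}

Lemma \ref{lem:good} is local in the critic. The weight
\[
\omega(J)=e^{-\lambda J}\ \text{ for }J\le L,\qquad\omega(J)=0\ \text{ for }J>L,
\]
removes that restriction. If a critic has a bad level, then it has a definite error on a good level slightly below. The weight lets that error dominate everything farther out.

\begin{theorem}\label{th:cone}
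There is $\eta_0>0$ such that, for every $B$, there is $\lambda_0$ with the following property. For each $\lambda\ge\lambda_0$ there is $c>0$ such that, for all $v\in\calV(B,\eta_0)$ and for either signal,
\begin{align}
\int\omega(J_v)\,b_v^2\,\dd x&\le\frac1{64}\int\omega(J_v)\,z^2\,\dd x,\label{eq:cone1}\\
\int\omega(J_v)\,z^2\,\dd x&\ge c\,\|z\|_{L^2(D)}^2 .\label{eq:cone2}
\end{align}
The integrals are over $\{J_v\le L\}$.
\end{theorem}

\begin{proof}
Taylor's formula at the origin gives
\[
\|e^\ell\|_{C^\nu(G_\ell)}\le C_0\eta_0+C_B\sqrt\ell,
\]
with $C_0$ independent of $B$. Choose $\eta_0$ so that $2C_0\eta_0\le1$, and so that $\|e^\ell\|_{C^\nu}\le2C_0\eta_0$ forces $\theta\le\theta_0(1)$. Choose $\ell_0\in(0,L]$ with $C_B\sqrt{\ell_0}\le C_0\eta_0$. By Lemma \ref{lem:good}, every $\ell\le\ell_0$ is good for every $v\in\calV(B,\eta_0)$.

Put $\Theta(\ell)=\|z\|_{L^2(D_\ell)}$. Lemma \ref{lem:good} also provides $\theta_1>0$, depending on $B$, such that $\ell\in[\ell_0,L]$ is good whenever $\Theta(\ell)\le\theta_1$. Define the nondecreasing functions
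\[
Y(\ell)=\int_{\{J_v\le\ell\}}b_v^2,\qquad Z(\ell)=\int_{\{J_v\le\ell\}}z^2 .
\]
At a good level, \eqref{eq:gap} and \eqref{eq:good} give $Y\le Z/128$ and $Z\ge\Theta^2/2$. At every level $\ell\le L$ we have $Y\le C$, because $J_v\le L$ on the set of integration.

Let $\pi$ be the measure with density $\lambda e^{-\lambda\ell}$ on $(0,L)$ and an atom of mass $e^{-\lambda L}$ at $L$. Then $\omega(J)=\pi([J,L])$. By Fubini's theorem,
\[
\int\omega(J_v)b_v^2=\int Y\,\dd\pi,\qquad\int\omega(J_v)z^2=\int Z\,\dd\pi .
\]

If $\Theta(L)\le\theta_1$, every level is good. Then \eqref{eq:cone1} is immediate, and $\int Z\,\dd\pi\ge e^{-\lambda L}\Theta(L)^2/2$ gives \eqref{eq:cone2}.

Suppose that $\Theta(L)>\theta_1$. The function $\Theta$ is continuous and nondecreasing. Let $\ell_1$ be the larger of $\ell_0$ and the last level at which $\Theta=\theta_1$. All levels up to $\ell_1$ are good, and $\Theta(\ell_1)\ge\theta_1$. Since $z$ is bounded, \eqref{eq:layer} gives $\tau\in(0,\ell_0)$, independent of $v$ and $\lambda$, with $\Theta(\ell_1-\tau)^2\ge\theta_1^2/2$. Hence $Z\ge\theta_1^2/4$ on $[\ell_1-\tau,L]$, and
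\begin{align*}
\int Z\,\dd\pi&\ge\tfrac14\theta_1^2\,e^{\lambda\tau}e^{-\lambda\ell_1},\\
\int Y\,\dd\pi&\le\tfrac1{128}\int Z\,\dd\pi+Ce^{-\lambda\ell_1}.
\end{align*}
Thus \eqref{eq:cone1} holds once $e^{\lambda\tau}\ge512\,C/\theta_1^2$. The first line also gives \eqref{eq:cone2}, because $\ell_1\le L$ and $\|z\|_{L^2(D)}\le C$.
\end{proof}

\subsection{The Cost-Weighted Learning Law}

\begin{assumption}\label{as:2}
A matrix $P$ and a tolerance $\eta\le\eta_0/2$ are known, with $|P-\nabla^2V^\star(0)|\le\eta$. The set
\begin{multline*}
\calC=\{v\in H_N:\ \|v\|_H\le B,\ v(0)=0,\\ \nabla v(0)=0,\ |\nabla^2v(0)-P|\le\eta\}
\end{multline*}
is nonempty, and $\lambda\ge\lambda_0$.
\end{assumption}

The set $\calC$ is closed, convex, and contained in $\calV(B,\eta_0)$. The matrix $P$ can be obtained from the Riccati equation of an approximate linearization. The required accuracy depends on neither $B$ nor $N$.

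The fields $F_v$, $v\in\calV(B,\eta_0)$, have a common Lipschitz constant on $2\calB$. We can therefore fix a window $\Delta>0$ such that, for all these fields and all $t\le\Delta$:
\begin{itemize}
\item the flow maps $\calB$ into $2\calB$, and the image covers $\Omega$;
\item its Jacobian determinant lies in $[1/2,2]$;
\item $|x(t)-x(0)|\le\frac14|x(0)|$ and $|\dot x(t)-\dot x(0)|\le\frac14|\dot x(0)|$.
\end{itemize}

Fix a probability density $\rho$ on $\calB$ with $\inf\rho>0$. Episode $k$ starts at an independent sample $x(0)$ from $\rho$ and applies the policy $\mu_{v_k}$. After time $\Delta$, it is abandoned if the state is outside $\Omega$ or if the cost incurred since $\Delta$ exceeds $L$. In that case $\omega(J_{v_k}(x(t)))=0$ for all $t\le\Delta$. Otherwise the episode reveals $J_{v_k}(x(t))$ for $t\le\Delta$. For a function $\Phi$, write
\[
[\Phi]_k=\frac1{\rho(x(0))\Delta}\int_0^\Delta\omega\big(J_{v_k}(x(t))\big)\,\Phi(x(t))\,\dd t ,
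\]
where the integrand is zero wherever the weight is zero.

Let $(\cdot,\cdot)_*$ be an inner product on $H_N$, and let $\mathrm{Proj}$ be the associated nearest-point map onto $\calC$. Starting from any $v_0\in\calC$, the learning law is
\begin{equation}\label{eq:law}
\begin{aligned}
v_{k+1}&=\mathrm{Proj}\,(v_k-a\,d_k),\\
(d_k,\phi)_*&=[\,y_{v_k}\,\Lambda_{v_k}\phi\,]_k\quad\text{for all }\phi\in H_N .
\end{aligned}
\end{equation}
With signal (I) and the native inner product, $d_k$ is the weighted time average of $\Pi_NA^*E_{x(t)}^*\delta_{v_k}(x(t))$, where $E_x$ denotes evaluation at $x$. This is the direction used in \cite{Niu}.

\subsection{Coordinate Form}

Write $v_k=W_k^\T\phi$ in a basis $\phi=(\phi_i)$ of $H_N$, and let $\mathbb{G}$ be its Gram matrix for $(\cdot,\cdot)_*$. Then $W_{k+1}$ is the admissible weight vector closest, in the norm defined by $\mathbb{G}$, to
\[
W_k-a\,\mathbb{G}^{-1}[\,y_{v_k}\Lambda_{v_k}\phi\,]_k .
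\]
Finding it is a convex program. For the native inner product, $\mathbb{G}$ is the kernel matrix $\KK_N$.

\smallskip
\noindent\underline{Remark 1}: Neither law requires a model of the drift away from the origin. Signal (I) uses the measured $\dot x$. Signal (II) uses only the state and the running cost.

\subsection{Rates of Convergence to the Optimal Value Function}

Let $\EE_k$ denote expectation given the episodes before episode $k$, and let $z_k$ be the function $z$ for $v_k$.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose that $[(\Lambda_{v_k}\phi)^2]_k\le S\|\phi\|_*^2$ for all $\phi\in H_N$ and all episodes, and that $aS\le1$. Then, for every $w\in\calC$,
\begin{multline}\label{eq:step}
\EE_k\|v_{k+1}-w\|_*^2\le\|v_k-w\|_*^2-ac\|z_k\|_{L^2(D)}^2\\
+8a\|\Lambda_{v_k}(w-V^\star)\|_{L^2(D)}^2 ,
\end{multline}
where $c$ is independent of the inner product.
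\end{lemma}

\begin{proof}
Omit $k$, and put $p=\Lambda_v(v-w)$ and $\epsilon=\Lambda_v(w-V^\star)$. The Cauchy--Schwarz inequality gives $\|d\|_*^2\le S[y_v^2]$. Since $\mathrm{Proj}$ is nonexpansive and fixes $w$,
\[
\|v_{k+1}-w\|_*^2\le\|v-w\|_*^2+a\,[\,y_v^2-2y_vp\,].
\]
By \eqref{eq:b}, both $|y_v-p|$ and $|p-z|$ are at most $b_v+|\epsilon|$. Also $p^2\ge z^2/2-(p-z)^2$. Therefore
\[
y_v^2-2y_vp=(y_v-p)^2-p^2\le4b_v^2+4\epsilon^2-\tfrac12z^2 .
\]
A change of variables along the flow shows that $\EE_k[\Phi]=\int\omega(J_v)\Phi\,m_v\,\dd x$, where $1/2\le m_v\le2$ on $\Omega$. As $\omega(J_v)\le1$ vanishes outside $D$,
\begin{align*}
\EE_k[\,y_v^2-2y_vp\,]\le{}&8\int\omega(J_v)b_v^2-\frac14\int\omega(J_v)z^2\\
&+8\|\epsilon\|_{L^2(D)}^2 .
\end{align*}
Apply \eqref{eq:cone1} and then \eqref{eq:cone2}.
\end{proof}

Define the best approximation error by
\[
\epsilon_N=\begin{cases}
\inf_{w\in\calC}\|\nabla(w-V^\star)\|_{L^2(D)}&\text{for signal (I)},\\
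\inf_{w\in\calC}\|w-V^\star\|_{L^2(D)}&\text{for signal (II)}.
\end{cases}
\]
The next theorem does not require $V^\star\in H$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and use the native inner product in \eqref{eq:law}. There are positive constants $a_0,c,C$, independent of the centers and of $v_0\in\calC$, for which the following holds. For $0<a\le a_0$, put
\[
\bar v=\frac1K\sum_{k=0}^{K-1}v_k,\qquad\calE=\frac1{aK}+\epsilon_N^2 .
\]
\begin{enumerate}
\item For signal (I), $\EE\|\delta_{\bar v}\|_{L^2(D)}^2\le C\calE$.
\item For signal (II), $\EE\|\bar v-V^\star\|_{L^2(D)}^2\le C\calE$.
\item For either signal,
\[
\EE\|\bar v-V^\star\|_{C(D)}^4+\EE\|\mu_{\bar v}-u^\star\|_{C(D)}^4\le C\calE .
\]
\item Let $0<p<1$ and $\calE\le cp$. With probability at least $1-p$, the policy $\mu_{\bar v}$ keeps $D$ invariant, stabilizes it exponentially, and satisfies
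\[
0\le J_{\bar v}-V^\star\le C\sqrt{\calE/p}\quad\text{on }D.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $|\Lambda_v\phi|\le C\|\phi\|_H$ on $\Omega$ and $\inf\rho>0$. So Lemma \ref{lem:step} applies with $S$ independent of the centers. Take $a_0=1/S$.

Sum \eqref{eq:step} over $k<K$, use $\|v_0-w\|_H\le2B$, and minimize over $w$. This gives
\[
\frac1K\sum_{k<K}\EE\|z_k\|_{L^2(D)}^2\le C\calE .
\]
The function $z$ is affine in $v$. By convexity, its value $\bar z$ at $\bar v\in\calC$ satisfies $\EE\|\bar z\|_{L^2(D)}^2\le C\calE$. This proves 2).

Lemma \ref{lem:interp} at $\ell=L$ gives $\|\bar v-V^\star\|_{C^1(D)}^2\le C\|\bar z\|_{L^2(D)}$, which proves 3). For signal (I), $\delta_{\bar v}=\bar z-\varphi_{\bar v}$, so the same estimate proves 1).

By Markov's inequality, $\|\bar z\|_{L^2(D)}\le C\sqrt{\calE/p}$ with probability at least $1-p$. Lemma \ref{lem:good} at $\ell=L$ then gives 4).
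\end{proof}

\section{Explicit Error Bounds and Fill Distances}

Suppose now that $V^\star\in H$ and $\|V^\star\|_H\le B$. Then $\Pi_NV^\star\in\calC$. For signal (II), it follows that
\[
\epsilon_N\le CB\sup_{x\in D}\mathcal P_N(x),
\]
where $\mathcal P_N$ is the power function of the centers \cite[Ch.~11]{Wendland}. Thus the quantity that bounds the residual of a fixed policy in \cite{Niu} also bounds the distance to $V^\star$.

For the rest of this section, let $H$ be norm-equivalent to $H^s(\RR^n)$ with $s>\nu+n/2$. This covers Mat\'ern and Wendland kernels of sufficiently high order. Let $h$ be the fill distance of the centers in $\Omega$.

We use the following sampling inequality \cite{ALT}. If $\phi\in H^s(\Omega)$ vanishes at the centers and $h$ is small enough, then $\|\phi\|_{H^j(\Omega)}\le Ch^{s-j}\|\phi\|_{H^s(\Omega)}$ for $j=0,1$. It gives
\begin{equation}\label{eq:samp}
\|V^\star-\Pi_NV^\star\|_{H^j(\Omega)}\le Ch^{s-j},\qquad j=0,1 .
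\end{equation}
The limiting errors in Theorem \ref{th:main} are therefore $O(h^{s-1})$ for the residual under signal (I), and $O(h^s)$ for the value function under signal (II).

The native inner product learns fine scales slowly. A much faster law results from the choices
\begin{equation}\label{eq:fastgain}
\|\phi\|_*^2=\|\phi\|_{L^2(\Omega)}^2+h^{2s}\|\phi\|_H^2,\qquad\rho(x)\propto\frac1{|x|} .
\end{equation}
The density is integrable because $n\ge2$. It compensates for the slow motion near the origin.

\begin{theorem}\label{th:fast}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $D=\Omega$. Let $H$ be the Sobolev native space above, and let $\|V^\star\|_H\le B$. Use signal (II), the choices \eqref{eq:fastgain}, and $a=c_0h^{n-1}$ for a sufficiently small constant $c_0$. Then, for all small $h$, all $v_0\in\calC$, and all $K$,
\begin{align*}
\EE\|v_K-V^\star\|_{L^2(\Omega)}^2&\le C\calE,\\
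\EE\|\mu_{v_K}-u^\star\|_{L^2(\Omega)}^2&\le C\calE^{1-1/s},\\
\EE\|v_K-V^\star\|_{C(\Omega)}^2&\le C\calE^{1-n/(2s)},
\end{align*}
where $\calE=h^{2s}+\exp(-cKh^{n-1})$. In particular, if $h^{n-1}$ is a sufficiently large constant multiple of $\log K/K$, then
\begin{equation}\label{eq:rate}
\begin{aligned}
\EE\|v_K-V^\star\|_{L^2(\Omega)}^2&\le C\Big(\frac{\log K}K\Big)^{\frac{2s}{n-1}},\\
\EE\|\mu_{v_K}-u^\star\|_{L^2(\Omega)}^2&\le C\Big(\frac{\log K}K\Big)^{\frac{2s-2}{n-1}} .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
We show that Lemma \ref{lem:step} applies with $S=Ch^{1-n}$.

First, for $v\in\calC$,
\begin{equation}\label{eq:speed}
|F_v(x)|\ge c|x|\quad\text{whenever }J_v(x)\le L .
\end{equation}
On $D_{\ell_0}$, with $\ell_0$ as in the proof of Theorem \ref{th:cone}, this follows from $F_v^\T\nabla V^\star\le-q|x|^2/2$. Outside $D_{\ell_0}$ we have $|x|\ge r_0$ for a fixed $r_0>0$. A trajectory from such an $x$ with cost at most $L$ must move a distance $r_0/2$ within the time $4L/(qr_0^2)$. By Gr\"onwall's inequality, its displacement in that time is at most $C|F_v(x)|$. This proves \eqref{eq:speed}.

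Consider an episode whose weight is not identically zero. By \eqref{eq:speed} and the choice of $\Delta$, $|\dot x(0)|\ge c|x(0)|$. During $[0,\Delta]$, the velocity has a component of at least $\frac34|\dot x(0)|$ in the direction of $\dot x(0)$. The episode therefore spends a time at most $Ch/|x(0)|$ in any ball of radius $h$ during this window.

For $\phi\in H$, put $\Psi=\sum_{j\le\nu}h^{2j}|\nabla^j\phi|^2$. The Sobolev embedding on a cone of height $h$ in $\Omega$ \cite{AF} gives
\[
\phi(x)^2\le Ch^{-n}\int_{\Omega\cap\{|\cdot-x|\le h\}}\Psi,\qquad x\in\Omega .
\]
The interpolation inequality
\begin{equation}\label{eq:sobint}
\|\phi\|_{H^j(\Omega)}\le C\|\phi\|_{L^2(\Omega)}^{1-j/s}\|\phi\|_{H^s(\Omega)}^{j/s}
\end{equation}
and Young's inequality give $\int_\Omega\Psi\le C\|\phi\|_*^2$. Integrate along the episode and exchange the integrals. Since $1/\rho(x(0))=C|x(0)|$,
\[
[\phi^2]_k\le C|x(0)|\,h^{-n}\frac{h}{|x(0)|}\int_\Omega\Psi\le Ch^{1-n}\|\phi\|_*^2 .
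\]

Now take $w=\Pi_NV^\star$ in \eqref{eq:step}. By \eqref{eq:samp} and $\|v_k-w\|_H\le2B$,
\[
\|v_k-w\|_*^2\le2\|v_k-V^\star\|_{L^2(\Omega)}^2+Ch^{2s} .
\]
Because $D=\Omega$, the numbers $U_k=\EE\|v_k-w\|_*^2$ satisfy
\[
U_{k+1}\le(1-ca)U_k+Cah^{2s},\qquad U_0\le C .
\]
Hence $U_K\le C\calE$, and \eqref{eq:samp} gives the first bound.

The error is bounded in $H^s(\Omega)$. The second bound follows from \eqref{eq:sobint} with $j=1$ and Jensen's inequality. The third follows in the same way from $\|\phi\|_{C(\Omega)}\le C\|\phi\|_{L^2}^{1-n/(2s)}\|\phi\|_{H^s}^{n/(2s)}$. For the stated choice of $h$, the exponential term is at most $h^{2s}$.
\end{proof}

\smallskip
\noindent\underline{Remark 2}: Theorem \ref{th:main} can supply a domain with $D=\Omega$. Suppose that $D$ lies in the interior of the original domain, and fix $0<L'<L$. With high probability $\bar z$ is small, so $\bar v$ is $C^2$-close to $V^\star$ on $D$ by Lemma \ref{lem:interp}. The component of $\{\bar v\le L'\}$ containing the origin is then a $C^2$ domain inside $D$, and $F^\star$ points strictly into it. The number of episodes needed for this step does not depend on the final accuracy.

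\smallskip
\noindent\underline{Remark 3}: Each episode has uniformly bounded arc length. Indeed, within a fixed time it is either abandoned or enters $D_{\ell_0}$, where it decays exponentially.

An episode can also be stopped at a large finite time $T$. The neglected cost is then at most $Ce^{-cT}$. The trajectory spends a time $O(e^{-cT})$ with $L<J_v\le L+Ce^{-cT}$. So $d_k$ changes in norm by at most $Ce^{-cT}$ in Theorem \ref{th:main}, and by at most $Ch^{-n/2}e^{-cT}$ in Theorem \ref{th:fast}. Since $\calC$ is bounded, \eqref{eq:step} gains at most $Ca$ times this amount. Taking $T$ to be a large multiple of $\log K$ preserves Theorem \ref{th:main} and \eqref{eq:rate}.

\smallskip
The last result shows that the exponents in \eqref{eq:rate} cannot be improved, even by a learner with much more information. Its proof is the standard hypercube argument \cite[Ch.~2]{Tsybakov}, applied to the regions that the trajectories miss.

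\begin{theorem}\label{th:lower}
Take a problem that satisfies the hypotheses of Theorem \ref{th:fast}, with $\|V^\star\|_H<B$ and $g\not\equiv0$ on $\Omega$. Fix a length $l$. For every large $K$ there is a finite family of state costs $Q_\sigma$ with the following properties.
\begin{enumerate}
\item Together with the given $f,g,R$, each $Q_\sigma$ satisfies those hypotheses, with constants independent of $K$ and $\sigma$.
\item Consider any method, possibly randomized, that knows $f,g,R$ and observes $Q_\sigma$ and $V_\sigma^\star$ along $K$ adaptively chosen curves of length at most $l$. Its estimates $\hat V$ and $\hat\mu$ satisfy
\begin{align*}
\max_\sigma\EE\|\hat V-V_\sigma^\star\|_{L^2(\Omega)}^2&\ge cK^{-\frac{2s}{n-1}},\\
\max_\sigma\EE\|\hat\mu-u_\sigma^\star\|_{L^2(\Omega)}^2&\ge cK^{-\frac{2s-2}{n-1}} .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a closed cube in the interior of $\Omega$ that avoids the origin and on which $g$ does not vanish. Divide it into cells of side $h$ with centers $x_i$. Let $\chi\ne0$ be smooth and supported inside the unit cube centered at the origin. For signs $\sigma_i=\pm1$, set
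\[
V_\sigma^\star=V^\star+\sum_i\sigma_i\chi_i,\qquad\chi_i=\beta h^s\chi\Big(\frac{\cdot-x_i}h\Big).
\]
For each integer $j\ge0$, the sum has $H^j$ norm at most $C\beta h^{s-j}$. By interpolation, its $H^s$ norm is at most $C\beta$. Fix $\beta>0$ so small that $\|V_\sigma^\star\|_H\le B$.

Define $Q_\sigma$ on the cube by requiring $V_\sigma^\star$ to solve the HJB equation, and put $Q_\sigma=Q$ elsewhere. Then $Q_\sigma=Q+O(h^{s-1})$. Nothing changes near the origin or near $\partial\Omega$, and $V^\star<L$ on the cube. So 1) holds for small $h$.

On cell $i$, both $Q_\sigma$ and $V_\sigma^\star$ depend only on $\sigma_i$. The $K$ curves meet at most $CK(1+l/h)$ of the $ch^{-n}$ cells. If $h$ is a small constant multiple of $K^{-1/(n-1)}$, they miss at least half of the cells.

Draw the signs independently and uniformly, and reveal $\sigma_i$ to the method as soon as a curve meets cell $i$. Given all the observations, the unrevealed signs remain independent and uniform. Each missed cell therefore contributes, in conditional expectation, at least
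\[
\|\chi_i\|_{L^2}^2\ge ch^{2s+n}
\]
to the squared value error. It contributes at least
\[
\tfrac14\|R^{-1}g^\T\nabla\chi_i\|_{L^2}^2\ge ch^{2s-2+n}
\]
to the squared control error. The latter bound holds for small $h$ because $g$ is nearly constant and nonzero on the cell, and no directional derivative of $\chi$ vanishes identically. Summing over the missed cells proves 2).
\end{proof}

\section{Examples}

The two examples in this section are analytical. No simulations are reported.

The benchmark of \cite{VL,Niu} has $Q=|x|^2$, $R=1$, $g=(0,\gamma)^\T$ with $\gamma=\cos(2x_1)+2$, and
\[
f=\big(-x_1+x_2,\ -\tfrac12x_1-\tfrac12x_2(1-\gamma^2)\big)^\T .
\]
Here $V^\star=\frac12x_1^2+x_2^2$, and for $x\ne0$,
\[
x^\T F^\star=-x_1^2+\tfrac12x_1x_2-\tfrac12(1+\gamma^2)x_2^2<0 .
\]
Assumption \ref{as:1} thus holds with $\nu=4$ on every disc about the origin, after $V^\star$ is cut off smoothly outside it. For large $L$ we have $D=\Omega$. With a Mat\'ern kernel of Sobolev order $s>5$, Theorem \ref{th:fast} gives the root-mean-square errors $O((\log K/K)^s)$ for the value function and $O((\log K/K)^{s-1})$ for the control. The rougher Mat\'ern kernels in the experiments of \cite{Niu} are not covered.

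The second example shows that Theorem \ref{th:cone} is false without the exponential weight. Take $\dot x=u$ in $\RR^2$ with $r=|x|^2+|u|^2$, so that $V^\star=|x|^2$. Let $\Omega$ be the disc of radius $3$, and let $L=10$. Choose nonzero smooth functions $\chi_1,\chi_2\ge0$ supported in $(1,2)$ and $(2,3)$, and set
\[
e=\varepsilon^4\chi_1(|x|)\sin(|x|/\varepsilon^3)+\varepsilon^3\chi_2(|x|).
\]
For small $\varepsilon$, \eqref{eq:gap} gives $J_v-V^\star\le C\varepsilon^2$ on $\Omega$ and $J_v-V^\star\ge c\varepsilon^2$ for $2\le|x|\le3$. With $\lambda=0$ and signal (II), the left side of \eqref{eq:cone1} is at least $c\varepsilon^4$, while the right side is $O(\varepsilon^6)$. Moreover,
\[
\int m_v\,e\,(v-J_v)\,\dd x\le C\varepsilon^6-c\varepsilon^5<0 .
\]
So the mean unweighted update points away from $V^\star$, although the critic is $C^1$-close to it.

\section{Conclusions}

Suppose that the optimal value function is smooth, that its Hessian at the origin is approximately known, and that the state can be reset at random. Weighting the Bellman error by a steep exponential of the realized cost then makes the projected greedy critic converge from any point of an arbitrarily large admissible ball. The error is governed by best approximation, and no excitation constant of the basis appears. For Sobolev kernels on a domain invariant under the optimal closed loop, the integral law attains the minimax rate in the number of trajectories up to a logarithm.

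The constants contain the factor $e^{\lambda L}$, and $\lambda_0$ has not been estimated sharply. Reducing this dependence, lowering the smoothness threshold, and adapting the critic within an episode remain open.

\end{document}
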